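# Optimal Tracking With a Power Directionality Constraint, up to Logarithmic Factors, for Well-Conditioned Passive Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Performance-guaranteed control (PGC) of plants with power directionality constraints is certified against a linear baseline, which leaves open its distance from the best nonlinear controller. We determine the optimal performance up to a polylogarithmic factor for continuous-time passive plants driven by Gaussian white noise. We assume residual damping at the ports, a noise covariance and cost weight that are well conditioned in energy coordinates, and a reference at or near the mean response of an interior static gain. For one device, scalar or multiport, the optimum over all causal controllers is then within a factor $O(L^9)$ of a value given by Riccati equations. Here $L$ is the logarithm of the plant order $n$ plus the normalized mean-square port signal. For several devices, the factor is multiplied by the ratio of the total to the smallest mean-square device signal. The upper bound is attained by a feedback law that uses part of the disturbance as a carrier wave. Examples show that a factor $\log n$ is unavoidable. They also show that, up to logarithms, the best static gain can miss the optimum by a factor $n$, and PGC of a multiport device by a factor $\sqrt n$.

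## I. Introduction

A valve or a semiactive damper can vary the rate at which it absorbs energy, but it cannot supply any. This power directionality constraint (PDC) makes such devices inexpensive to operate. It also makes their optimal control a nonlinear, nonconvex problem. A designer choosing between these devices and active ones needs to know how much performance the constraint costs.

PGC [2]–[4] gives a partial answer. It starts from a feasible linear controller and produces a nonlinear one that is provably no worse. Shell, Moalemi, Kerkez and Scruggs [1] extended PGC to reference tracking and observed a large improvement over static feedback in a watershed. They point out that the margin of improvement has no general closed form, and that their controller is not claimed to be optimal among nonlinear causal controllers.

Earlier work approaches the optimum in several ways. Trajectory optimization gives performance limits for a prescribed disturbance record [5], [6]. The best linear output-strictly passive controller solves a convex problem [7]. Linear-quadratic relaxations give lower bounds for constrained stochastic control [8]. For PDCs, the natural relaxation imposes the constraint only on average, as for a self-powered device with ideal energy storage [9]. We are not aware of an earlier result showing that such a bound is nearly attainable under an instantaneous PDC for plants of arbitrary order.

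This paper proves such a result in continuous time with Gaussian noise. Theorem 1 constructs a feasible controller whose performance is guaranteed relative to an optimal *active* controller of comparable rms effort. Theorem 2 gives the corresponding lower bound for every causal controller, under the damping and conditioning assumptions in the abstract. For one device, the two bounds differ by a polylogarithmic factor. They thus determine both the optimal cost and the best possible margin over static feedback to that accuracy. No assumption is made about light damping, modal spacing, reciprocity or separation of time scales.

The controller splits the disturbance into two independent parts. The part that the plant dissipates quickly serves as a carrier. Modulating the device gain by this carrier produces, on average, the input that an active controller would apply against the other part. The resulting distortion is cancelled by a series inversion in the spirit of Schetzen [11]. We estimate that series and the remaining fluctuations using Gaussian hypercontractivity [12] and the Gaussian Poincaré inequality [13].

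Section II states the model. Section III constructs the controller and proves the two theorems. Section IV separates static feedback and PGC from the optimum, and shows that a logarithmic factor is necessary. Section V concludes.

## II. System Modeling

### A. General Assumptions

We write $|\cdot|$ for the Euclidean or spectral norm, $|\cdot|_F$ for the Frobenius norm, and $\mathcal E$ for stationary expectation. Set $\|X\|_q=(\mathcal E|X|^q)^{1/q}$ and $\|X\|=\|X\|_2$. The plant is

$$dx=(A_0x+Bu+\mu)\,dt+\Sigma\,dW,\qquad v=B^Tx,\qquad y=C_yx, \tag{1}$$

where $x\in\mathbb R^n$, $u,v\in\mathbb R^{n_p}$, and $W$ is a standard two-sided Brownian motion in $\mathbb R^n$. We assume $A_0+A_0^T\preceq0$. By the positive-real lemma, every minimal strictly proper passive system has this form in energy coordinates. After scaling, $|\Sigma|\le1$ and $|C_y|\le1$.

The ports are grouped into $m$ devices with signals $(u_i,v_i)$. Each satisfies the PDC

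$$u_i^T(u_i+v_i)\le0,\qquad\text{equivalently}\qquad |u_i+\tfrac12v_i|\le\tfrac12|v_i|. \tag{2}$$

For a scalar device this is the sector $u_i=-z_iv_i$ with $z_i\in[0,1]$. For $m=1$ it is the matrix constraint of [1] without feedthrough, namely $u=-Zv$ with $Z^TZ\preceq\frac12(Z+Z^T)$.

A *feasible controller* is an adapted square-integrable solution $(x,u)$ of (1)–(2) that is jointly stationary with the increments of $W$. Memory and randomization are allowed. Its cost is

$$J=\mathcal E|y-y^\star|^2,$$

and $J_{\rm opt}$ is the infimum of $J$. Let $J_{\rm av}\le J_{\rm opt}$ be the infimum when (2) is relaxed to $\mathcal E\,u_i^T(u_i+v_i)\le0$.

Fix $\delta\in(0,\frac12]$. Throughout, $C$ denotes a constant that depends only on $\delta$ and may change between occurrences.

**Assumption 1.** There is a gain $\bar Z=\operatorname{diag}(\bar z_iI)$, with $\bar z_i\in[\delta,1-\delta]$, for which $A=A_0-B\bar ZB^T$ is Hurwitz. Its stationary response $(\bar x,\bar u,\bar v)$ has $s_i=\|\bar v_i\|>0$ for all $i$.

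Define

$$s=\|\bar v\|,\qquad s_*=\min_is_i,\qquad \kappa=s^2/s_*^2,\qquad L=\log(1+n+s^2).$$

Thus $\kappa=1$ for one device. We consider references

$$y^\star=C_yx^\star,\qquad x^\star=-A^{-1}(\mu+Bf_0),\qquad |f_0|\le c_0s_*/L^4, \tag{3}$$

where $c_0>0$ is a sufficiently small constant depending only on $\delta$. When $f_0=0$, the reference is the mean static response.

The lower bound requires a second assumption.

**Assumption 2.** $A_0+A_0^T\preceq-2\delta BB^T$, $\ \Sigma\Sigma^T\succeq\delta I$, and $C_y^TC_y\succeq\delta I$.

The first condition says that some damping remains when a device is switched off. The other two make the criterion a well-conditioned variant of the average total energy used in damping optimization [10].

Write $u=-\bar Zv+f$. Then $v=\bar v+Gf$, where $G$ has impulse response $B^Te^{At}B$. Assumption 1 gives $A+A^T\preceq-2\delta BB^T$. Hence $|e^{At}|\le1$, and differentiating the squared norm of a solution gives the following facts.

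- **(D1)** If $\dot\xi=A\xi+Be$ and $\xi(0)=0$, then $|\xi(t)|^2\le\frac1{2\delta}\int_0^t|e|^2$. Also $\|G\|_{H_\infty}\le1/\delta$.
- **(D2)** The Gramians of $(A,B)$ and $(A^T,B)$ are at most $I/(2\delta)$.
- **(D3)** If $|E|\le1$, then $\sup_\omega|B^T(i\omega-A)^{-1}E|^2\le\delta^{-1}\int_0^\infty|e^{At}E|\,dt$. The same holds with $A^T$ in place of $A$.

For (D3), the zero-state solution of $\dot\xi=A\xi+E\phi$ satisfies $\delta\int|B^T\xi|^2\le\int|\xi||\phi|$, and Young's convolution inequality applies.

By (D2), $s^2\le|\mathcal E\bar v|^2+n/(2\delta)$. In particular, $L=O(\log n)$ when $\mu=0$.

### B. Application to Watersheds and Structures

In a linearized reservoir network, $x$ collects the heads scaled by the square roots of the basin areas. The matrix $B$ is a scaled incidence matrix of the valves, and $\mu$ is the scaled mean inflow. Resistive conduits and losses give a symmetric $A_0$, while fluid inertia adds flow states and a skew-symmetric coupling. A vibrating structure also has the form (1), with $u$ the damper forces and $v$ the velocities across the dampers.

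## III. Control Synthesis

The design has two stages. The first solves an active control problem with an effort budget. The second reproduces its input subject to (2).

### A. Optimal Active Feedback

For $\rho>0$, define

$$H(\rho)=\min\Big\{\int_0^\infty|\Psi|_F^2\,dt:\ \dot\Psi=A\Psi+BK,\ \Psi(0)=I,\ \int_0^\infty|K|_F^2\,dt\le\rho^2\Big\}. \tag{4}$$

We call the two integrals the *energy* and the *effort*. Thus $H(\rho)$ is the least state variance under unit isotropic noise when $f$ is an unrestricted linear input with rms value at most $\rho$. The minimum exists by weak compactness. By Lagrange duality,

$$H(\rho)=\sup_{r>0}\,(\operatorname{tr}P_r-r\rho^2),\qquad A^TP_r+P_rA+I-r^{-1}P_rBB^TP_r=0,$$

where $P_r$ is the stabilizing solution.

Passivity ensures that reducing the budget has a moderate price.

**Lemma 1.** *Let $\ell=4+\log_2n$. For $0<\rho'\le\rho$,*
$$H(\rho')\le42\,\ell^2(\rho/\rho')^2H(\rho).$$

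*Proof.* Put $H=H(\rho)$. For $t>0$, let $(\Psi_t,K_t)$ be the state and input responses of the regulator for $(A,B)$ that minimizes $\int_0^t(|x|^2+H\rho^{-2}|f|^2)$. Comparison with zero input and with the minimizer in (4) gives

$$\int_0^t|\Psi_tx_0|^2\le t|x_0|^2,\qquad\int_0^t|\Psi_t|_F^2\le2H,\qquad\int_0^t|K_t|_F^2\le2\rho^2.$$

The tapered input $(1-\tau/t)K_t(\tau)$ produces the response

$$(1-\tau/t)\Psi_t(\tau)+\frac1t\int_0^\tau e^{A(\tau-r)}\Psi_t(r)\,dr.$$

By Cauchy–Schwarz, its energy on $[0,t]$ is at most $8H$. Its terminal value $\Gamma$ satisfies $|\Gamma|\le1$ and $|\Gamma|_F^2\le2H/t$.

Now split an initial matrix $E$ into $M$ equal parts, and divide $[0,Mt]$ into $M$ windows. Apply the tapered control to the $j$th part during the $j$th window, and let that part evolve freely otherwise. This *stage* has effort at most $2\rho^2|E|^2/M$. By convexity, its energy is at most

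$$Mt|E|_F^2+(8+2M)H|E|^2.$$

It ends at $E'=\frac1M\sum_je^{A(M-j)t}\Gamma e^{A(j-1)t}E$, so $|E'|\le|E|$ and $|E'|_F^2\le2H|E|^2/t$.

Concatenate stages with $t_k=2^{k+1}H/n$ for $k\ge1$. Let $E_k$ be their terminal values, with $E_{-1}=E_0=I$. Then $|E_k|_F^2\le n2^{-k}|E_{k-1}|^2$. Consequently,

$$t_k|E_{k-1}|_F^2\le4H|E_{k-2}|^2,\qquad\sum_{k\ge-1}|E_k|^2\le\sum_{k\ge-1}\min(1,n2^{-k})\le\ell.$$

The total effort is at most $2\ell\rho^2/M$, and the total energy is at most $14M\ell H$. Take $M=\lceil2\ell(\rho/\rho')^2\rceil$. ∎

**Lemma 2.** *For all $\rho,t>0$,*

$$t\,|e^{At}|_F^2\le\int_0^t|e^{A\tau}|_F^2\,d\tau\le2H(\rho)+t\rho^2/\delta. \tag{5}$$

*Moreover, $\theta=16H(\sqrt{\delta/8})$ satisfies*

$$\int_0^\infty|e^{At}|\,dt\le2\theta,\qquad\int_0^\infty|e^{At}|_F^2\,dt\le\theta,\qquad\theta\le CL^2(1+\rho^2)H(\rho). \tag{6}$$

*Proof.* For the minimizer in (4), (D1) gives $|\Psi(t)-e^{At}|_F^2\le\rho^2/(2\delta)$. Since $|e^{At}|_F$ is nonincreasing, (5) follows. Taking $\rho^2=\delta/8$ and $t=\theta$ gives $|e^{A\theta}|\le\frac12$ and $\int_0^\theta|e^{At}|_F^2\,dt\le\theta/4$. Summing geometric series proves the first two bounds in (6). The third follows from Lemma 1 and the monotonicity of $H$. ∎

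### B. Performance-Guaranteed Control by Carrier Modulation

We use two standard facts about Gaussian noise. A *polynomial of degree at most $d$* means a vector whose entries lie in the sum of the Wiener chaoses of orders $0,\dots,d$.

The first fact is hypercontractivity [12, Ch. 5]. Such a polynomial satisfies

$$\|X\|_q\le(q-1)^{d/2}\|X\|,\qquad q\ge2. \tag{7}$$

The vector case follows from the scalar case by Minkowski's inequality. Suppose $X$ and $Y$ have degrees at most $3j$ and $3l$, and put $k=j+l$. Apply Hölder's inequality with exponents $2k/j$ and $2k/l$, then (7) and $1+2a\le(1+a)^2$. This gives

$$\big\||X||Y|\big\|\le\frac{k^{3k}}{j^{3j}\,l^{3l}}\|X\|\|Y\|. \tag{8}$$

The second fact is the Poincaré inequality [13, Ch. 5]. Suppose a bounded measurable scalar functional of Brownian motion changes by at most $\lambda\|\phi\|_{L^2(\mathbb R)}$ under every shift $dW\mapsto dW+\phi\,dt$. Then its variance is at most $\lambda^2$.

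**Theorem 1.** *Let Assumption 1 hold, and let the reference satisfy (3). For every $\rho\ge s_*$, there is a feasible causal state-feedback controller, with memory, such that*

$$J\le C\,L^9\,(\rho/s_*)^2\,H(\rho).$$

*Proof.* Put $\Lambda=1+n+s^2$ and

$$D=\lceil3\log_2\Lambda\rceil,\quad\eta=\frac{\eta_0}{D^3},\quad\rho_1=\frac{\eta s_*}{\sqrt D},\quad H_1=H(\rho_1),\quad T=\frac{H_1}{\rho_1^2}.$$

Here $\eta_0\in(0,1)$ will be a small constant depending only on $\delta$. The constants in (9) and in Steps 1 and 2 do not depend on it. Choose $c_0$ so that (3) implies $|f_0|\le\rho_1$.

Lemma 1 gives $H_1\le CL^9(\rho/s_*)^2H(\rho)$, so it suffices to achieve $J\le CH_1$. From (6) and $\rho_1^2\le\Lambda$,

$$\theta\le C\Lambda^2H_1\le C\Lambda^3T\le C2^DT. \tag{9}$$

**Step 1: Splitting the noise.** By (5),

$$|e^{AT}|_F^2\le C\rho_1^2. \tag{10}$$

Hence at most $C\rho_1^2$ singular values of $e^{AT}$ exceed $\frac12$. Let $\mathcal V$ be the span of the remaining right singular vectors. Let $\Pi$ be the orthogonal projection onto

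$$\{z:\ e^{AjT}\Sigma z\in\mathcal V\ \text{ for }0\le j<D\}.$$

Then $\operatorname{rank}(I-\Pi)\le CD\rho_1^2=C\eta^2s_*^2$.

For $z$ in the range of $\Pi$, the norm of $e^{At}\Sigma z$ at least halves in each of the first $D$ intervals of length $T$. Using (5), (6), (9) and (10), we obtain

$$\int_0^\infty|e^{At}\Sigma\Pi|\,dt\le2T+2^{1-D}\theta\le CT, \tag{11}$$

$$\int_0^\infty|e^{At}\Sigma\Pi|_F^2\,dt\le CH_1+C\rho_1^2(T+4^{-D}\theta)\le CH_1. \tag{12}$$

Call $\Pi W$ the *carrier noise* and $(I-\Pi)W$ the *signal noise*. They are independent. Let $\mathcal E_s$ denote conditional expectation given the signal noise. It preserves stationarity and, by independence, causality.

Write $\bar v=c+d$, where $d$ is the zero-mean response to the signal noise. The carrier $c$ consists of the mean and the response to the carrier noise. By (D2) and the rank bound, $\|d\|\le C\eta s_*$. For small $\eta_0$, therefore,

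$$\sigma_i:=\|c_i\|\ge s_*/2.$$

Let $(\Psi,K)$ attain $H_1$. The active input that we will reproduce is

$$f^\circ(t)=f_0+\int_{-\infty}^tK(t-\tau)\Sigma(I-\Pi)\,dW(\tau),\qquad\|f^\circ\|\le2\rho_1.$$

**Step 2: Cancelling the distortion.** For $\alpha$ depending only on the signal noise, define

$$\mathcal B(\alpha,h)_i=\alpha_i\,c_i^Th_i/\sigma_i^2.$$

Independence and (7) give $\mathcal E_s\mathcal B(\alpha,c)=\alpha$ and $\|\mathcal B(\alpha,c)\|\le3\|\alpha\|$.

We seek $\alpha$ for which the solution of $f=\mathcal B(\alpha,c+d+Gf)$ has conditional mean close to $f^\circ$. Set

$$\alpha^{(1)}=f^\circ,\qquad f^{(1)}=\mathcal B(f^\circ,c),\qquad h^{(1)}=d+Gf^{(1)}.$$

For $k\ge2$, set

$$r^{(k)}=\sum_{j+l=k}\mathcal B(\alpha^{(j)},h^{(l)}),\qquad\alpha^{(k)}=-\mathcal E_sr^{(k)},$$

$$f^{(k)}=\mathcal B(\alpha^{(k)},c)+r^{(k)},\qquad h^{(k)}=Gf^{(k)}.$$

These processes are causal and stationary. Also $\mathcal E_sf^{(1)}=f^\circ$, and $\mathcal E_sf^{(k)}=0$ for $k\ge2$.

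By induction, $\alpha^{(k)}$ has degree at most $k$. Both $f^{(k)}$ and $h^{(k)}$ have degree at most $k$ in the signal noise and $k+1$ in the carrier noise. Thus $\alpha_i^{(j)}c_i^T$ and $h_i^{(l)}$ have degrees at most $3j$ and $3l$. Independence gives $\big\||\alpha_i^{(j)}||c_i|\big\|=\sigma_i\|\alpha_i^{(j)}\|$. Applying (8) to each device and summing squares yields

$$Q_k:=\sum_{j+l=k}\|\mathcal B(\alpha^{(j)},h^{(l)})\|\le\frac{2k^{3k}}{s_*}\sum_{j+l=k}\frac{\|\alpha^{(j)}\|}{j^{3j}}\frac{\|h^{(l)}\|}{l^{3l}}.$$

Let $s_*k^{3k}\lambda_k$ be the largest of $Q_k$, $\|\alpha^{(k)}\|$, $\|f^{(k)}\|$ and $\|h^{(k)}\|$, with $Q_1=0$. Then

$$\lambda_1\le C\eta,\qquad\lambda_k\le\frac8\delta\sum_{j+l=k}\lambda_j\lambda_l\quad(k\ge2).$$

The Catalan numbers are at most $4^k$, so $\lambda_k\le(C_1\eta)^k$ with $C_1=C_1(\delta)$. Writing $\varepsilon=C_1\eta_0$, we have

$$Q_k,\ \|\alpha^{(k)}\|,\ \|f^{(k)}\|,\ \|h^{(k)}\|\ \le\ s_*(\varepsilon k^3/D^3)^k. \tag{13}$$

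We truncate the series at order $D$. Let $\alpha,\hat f,\hat h$ be the sums over $k\le D$, and put $\hat v=c+\hat h=\bar v+G\hat f$. For small $\varepsilon$,

$$\mathcal E_s\hat f=f^\circ,\qquad\|\mathcal B(\alpha,\hat v)-\hat f\|\le\sum_{k=D+1}^{2D}Q_k\le2^{-D}s_*. \tag{14}$$

**Step 3: The feedback law.** Let $[\,\cdot\,]_a$ denote radial projection onto the ball of radius $a$. The controller is $u=-\bar Zv+f$, with

$$f_i=F_i(\alpha,c,v):=\sigma_i^{-2}\,[\alpha_i]_{\delta\sigma_i/(34D)}\;[c_i]_{17D\sigma_i}^T\,[v_i]_{17D\sigma_i}. \tag{15}$$

It satisfies $|f_i|\le\frac\delta2|v_i|$, which implies (2). Since $\ker\Sigma$ lies in the range of $\Pi$, both $\alpha$ and $c$ are determined by the past increments of $\Sigma W$. These can be recovered from the past state and input.

The function $F$ is $\frac\delta2$-Lipschitz in each of $c$ and $v$. By (D1), the map $f\mapsto F(\alpha,c,\bar v+Gf)$ is a $\frac12$-contraction on the stationary causal square-integrable functionals of $W$. Its fixed point $f$ defines the stationary closed loop.

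We next show that the saturations rarely act on $(\alpha,c,\hat v)$. Let $X$ be $\alpha^{(k)}$ or $h^{(k)}$ with $k\le D$, and take $q=1+64D/k$. By (7) and (13),

$$\|X\|_q\le s_*(512\varepsilon)^k(k/D)^{3k/2}\le s_*(1024\varepsilon)^k/D.$$

Markov's inequality gives $|X|\le s_*(2048\varepsilon)^k/D$ except with probability $2^{-64D}$. Taking $q=1+64D$ similarly gives $|c_i|\le16D\sigma_i$ except with probability $2^{-64D}$.

Fix $\eta_0$ small enough that also $\sum_{k\ge1}(2048\varepsilon)^k\le\delta/68$. For each $i$, we then have $F_i(\alpha,c,\hat v)=\mathcal B(\alpha,\hat v)_i$ outside an event of probability at most $(2D+1)2^{-64D}$.

On that event, their difference is at most $|\alpha_i||c_i||\hat v_i|/\sigma_i^2$. The degrees of the three factors sum to at most $5D$, and $\|\hat v_i\|\le2\sigma_i$. By (7) with $q=12$, this product has $L^4$ norm at most $2\cdot11^{5D/2}\|\alpha_i\|\le2^{9D+1}\|\alpha_i\|$. Apply Hölder's inequality, sum the squares over $i$, and use $\|\alpha\|\le s_*$. The result is

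$$\|F(\alpha,c,\hat v)-\mathcal B(\alpha,\hat v)\|\le C2^{-D}s_*.$$

Together with (14) and the contraction property, this gives $\|f-\hat f\|\le C2^{-D}s_*$. Also, (13) gives $\|\hat f\|\le6\rho_1+Cs_*D^{-6}$. Therefore

$$\|f\|\le C\rho_1,\qquad\|\mathcal E_sf-f^\circ\|\le C2^{-D}s_*. \tag{16}$$

**Step 4: The remaining fluctuation.** Put $e=f-\mathcal E_sf$. We claim that every deterministic $g\in L^1\cap L^2$ satisfies

$$\mathcal E\Big(\int g^Te\,dt\Big)^2\le CT\int|g|^2dt. \tag{17}$$

Fix the signal noise, and shift the carrier noise by $\Pi\phi\,dt$. This leaves $\alpha$ and $d$ unchanged. By (D3) and (11), the change in the carrier obeys $\|\Delta c\|_{L^2(\mathbb R)}^2\le CT\|\phi\|_{L^2(\mathbb R)}^2$.

Consider the Picard iterates $f^{[0]}=0$ and $f^{[j+1]}=F(\alpha,c,c+d+Gf^{[j]})$. They are bounded and defined pathwise. Their changes satisfy

$$\|\Delta f^{[j+1]}\|_{L^2(\mathbb R)}\le\delta\|\Delta c\|_{L^2(\mathbb R)}+\tfrac12\|\Delta f^{[j]}\|_{L^2(\mathbb R)},$$

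so each is at most $\|\Delta c\|_{L^2(\mathbb R)}$. The Poincaré inequality bounds the conditional variance of $\int g^Tf^{[j]}$ by $CT\int|g|^2$. Averaging over the signal noise and letting $j\to\infty$ proves (17).

**Step 5: The cost.** By linearity of the plant,

$$x(t)-x^\star=\int_{-\infty}^te^{A(t-\tau)}\Sigma\Pi\,dW+\int_{-\infty}^t\Psi(t-\tau)\Sigma(I-\Pi)\,dW+\xi_1(t)+\xi_2(t).$$

Here $\xi_1$ and $\xi_2$ are the stationary responses of $(A,B)$ to $e$ and $\mathcal E_sf-f^\circ$, respectively. The first two terms have mean square at most $CH_1$, by (12) and (4).

By (D3) for $A^T$, together with (6), (9) and (16),

$$\|\xi_2\|^2\le C\theta\,4^{-D}s_*^2\le C\Lambda^34^{-D}H_1\le CH_1.$$

By (17) and (D2), $\mathcal E\,\xi_1\xi_1^T\preceq CTI$. Write

$$\xi_1(T)=e^{AT}\xi_1(0)+\int_0^Te^{A(T-\tau)}Be(\tau)\,d\tau.$$

Stationarity, (D1), (10) and (16) now give

$$\|\xi_1\|^2\le CT|e^{AT}|_F^2+\delta^{-1}T\|e\|^2\le CT\rho_1^2=CH_1.$$

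Since $|C_y|\le1$, we conclude that $J\le CH_1$. ∎

### C. Comparison With the Global Optimum

**Theorem 2.** *Let Assumptions 1 and 2 hold, let the reference satisfy (3), and put $\rho_0=3\delta^{-3/2}s$. Then*

$$\delta^2H(\rho_0)\ \le\ J_{\rm av}\ \le\ J_{\rm opt}\ \le\ C\kappa L^9H(\rho_0).$$

*The controller (15) attains the upper bound, so its cost is at most $C\kappa L^9J_{\rm opt}$.*

*Proof.* The upper bound is Theorem 1 with $\rho=\rho_0$.

For the lower bound, take any controller satisfying the averaged constraint, which reads $\|u_i+\frac12v_i\|\le\frac12\|v_i\|$. It follows that $\mathcal E\,u^Tv\le0$, $\|u\|\le\|v\|$ and $\|f\|\le\|v\|$. The first two inequalities also hold for $(\bar u,\bar v)$. The stationary energy balance for $x-\bar x$ gives

$$\delta\|v-\bar v\|^2\le\mathcal E(u-\bar u)^T(v-\bar v)\le2s\|v\|.$$

Hence $\|f\|\le\|v\|\le3s/\delta$.

Project $f(t)$ orthogonally onto the first Wiener chaos. By causality, stationarity and invertibility of $\Sigma$, the projection has the form $\int_{-\infty}^tK(t-\tau)\Sigma\,dW$. The projection of $x(t)-x^\star$ is then $\int_{-\infty}^t\Psi(t-\tau)\Sigma\,dW$, where $\dot\Psi=A\Psi+BK$ and $\Psi(0)=I$. Projection does not increase norms, so

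$$\delta\int|K|_F^2\le\|f\|^2\le\delta\rho_0^2,\qquad J\ge\delta^2\int|\Psi|_F^2\ge\delta^2H(\rho_0).\qquad∎$$

**Remark 1.** For one device, Theorem 2 says that replacing the instantaneous PDC by the averaged one improves the optimal cost by at most a factor $CL^9$. This bounds the value of ideal energy storage for these plants.

**Remark 2.** Let $f_0=0$, and let $\bar J$ be the cost of $\bar Z$. By Theorem 2, the best margin $\bar J/J_{\rm opt}$ equals the computable ratio $\bar J/H(\rho_0)$ to within a factor $C\kappa L^9$. By (6), this margin is at most $CL^2(1+s^2)$ for any number of devices.

For a reservoir network with symmetric $A_0$, the static covariance is at most $(-2A)^{-1}$, so $s^2\le|\mathcal E\bar v|^2+n_p/(2\delta)$. Under our assumptions, a margin much larger than $L^2$ in such a network therefore requires many ports, or mean head differences that are large relative to the noise.

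**Remark 3.** The benchmark is inexpensive to compute, but (15) contains a Volterra series of order $O(L)$. We do not claim that it has an efficient implementation, and the constants have not been optimized. Also $\kappa\ge m$, so Theorem 2 is strongest for one device or a few devices with comparable signals.

## IV. Application to Two Plant Families

Both families below satisfy Assumptions 1 and 2 with

$$m=1,\qquad\delta=\tfrac12,\qquad\bar Z=\tfrac12I,\qquad\Sigma=C_y=I,\qquad\mu=0,\qquad y^\star=0.$$

In both, $A+A^T=-2BB^T$, and the static energy balance gives $s^2=n/2$.

### A. PGC Can Be Far From Optimal

In continuous time, PGC minimizes $x^TPBu$ subject to (2), where $P$ is the cost matrix of the optimal static gain.

**Proposition 1.** *For each $n\ge9$, there is a plant of order $n$ with one multiport device for which $J_{\rm opt}\le C\log^9n$. Every static gain costs at least $4n/3$, and PGC based on an optimal static gain costs at least $(\sqrt n-3)/3$.*

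*Proof.* Let $B=\operatorname{diag}(b_j)$ and $A_0=-B^2/2$. Divide the coordinates into three blocks. The first has four coordinates with $b_j=n^{-1/2}$. The second has $N=\lfloor\sqrt n\rfloor$ coordinates with $b_j=1$. The rest have $b_j=\sqrt n$.

*The optimum.* For $k_j\ge1$, the active input $f_j=-(k_j-1)b_jx_j$ gives variance $1/(2k_jb_j^2)$ with effort at most $k_j/2$. Choose $k_j=n/8$, $\sqrt n/2$ and $1$ on the three blocks. The total effort is at most $n/2$, and $H(s)\le18$. Theorem 1 gives the first claim.

*Static gains.* For feasible $Z$, put $Y=\frac12I+Z$. Then $|Y-\frac34I|\le\frac34$, which implies $Y^{-1}+Y^{-T}\succeq\frac43I$. Let $\lambda_j$ be the eigenvalues of $BYB$. Schur's inequality gives

$$\int_0^\infty|e^{-BYBt}|_F^2\,dt\ge\sum_j\frac1{2\operatorname{Re}\lambda_j}\ge\tfrac12\operatorname{tr}(B^{-2}Y^{-1})\ge\tfrac13\operatorname{tr}B^{-2}.$$

Equality holds at $Z=I$. Thus this gain is optimal, its cost is at least $4n/3$, and $P=B^{-2}/3$.

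*PGC.* Minimizing over the ball (2) gives the closed loop

$$dx=-(B^2+g(x)I)x\,dt+dW,\qquad g(x)=\frac{|Bx|}{2|B^{-1}x|}.$$

The function $g$ is bounded, and the drift is Lipschitz and dissipative. A stationary solution therefore exists, and its energy balance gives $\|v\|^2\le n/2$.

Let $X$ be a block of dimension $r\ge3$ with coefficient $b$. Apply Itô's formula to $\log(|X|^2+\epsilon)$ to obtain

$$\mathcal E\Big[\frac r{|X|^2+\epsilon}-\frac{2|X|^2}{(|X|^2+\epsilon)^2}\Big]=2\,\mathcal E\frac{(b^2+g)|X|^2}{|X|^2+\epsilon}.$$

The left integrand is at least $(r-2)/(|X|^2+\epsilon)$, so $|X|^{-2}$ is integrable. Dominated convergence then gives

$$(r-2)\,\mathcal E|X|^{-2}=2(b^2+\mathcal Eg). \tag{18}$$

For the first block, $g\le|v|/(2\sqrt n\,|X|)$. Cauchy–Schwarz and (18) give $(\mathcal Eg)^2\le(1/n+\mathcal Eg)/8$, so $\mathcal Eg\le\frac12$. For the second block, (18) and Jensen's inequality now give $\mathcal E|X|^2\ge(N-2)/3$. ∎

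### B. A Logarithmic Factor Is Necessary

The next proof adapts the Riesz-product argument for Sidon's theorem on lacunary series [14].

**Proposition 2.** *There are plants of arbitrarily large order $n$, with one scalar damper, for which*

$$H(s/4)\le C\log^2n,\qquad J_{\rm av}\le C\log^2n,\qquad C^{-1}\log^3n\le J_{\rm opt}\le C\log^{11}n.$$

*Every static gain for these plants costs at least $n$.*

*Proof.* Let $p$ be large, and put $N=3^p$ and $\beta=N^{-2}$. Take $N^4$ oscillators, so that $n=2N^4$, with complex states

$$d\zeta_j=(i\Omega\omega_j\zeta_j+b_jU)\,dt+dW_j,\qquad v=\sum_jb_j\operatorname{Re}\zeta_j,\qquad U=u-\tfrac12v.$$

The $W_j$ are independent planar Brownian motions, and $\Omega$ will be large depending on $p$. There are three kinds of modes.

- *Weak modes* have $\omega_j=1,3,\dots,3^{p-1}$ and $b_j=\beta$.
- *Guard modes* occupy the other integer frequencies in $[1,N/2)$ and have $b_j=1$.
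- The remaining *high modes* have $\omega_j=N,2N,\dots$ and $b_j=N^2$.

*Linear controllers.* Apply $U=-\sum_jk_jb_j\operatorname{Re}\zeta_j$ with $k_j>0$, and let $\Omega\to\infty$. The frequencies are distinct. Hence the closed-loop eigenvalues are $\pm i\Omega\omega_j-k_jb_j^2/2+o(1)$, and the eigenvectors converge to those of the undamped plant. Solving the Lyapunov equation in this eigenbasis gives

$$\mathcal E|\zeta_j|^2\to\frac2{k_jb_j^2},\qquad\|f\|^2\to\sum_j\frac{(k_j-1)^2}{k_j},$$

where $f=U+v$. The convergence is uniform on compact sets of positive gains. A static gain has all $k_j$ equal to one number in $[\frac12,\frac32]$, so its cost is at least $n$ for large $\Omega$.

Now choose $k_j=N^4/(32p)$, $N^3/32$ and $1$ on the three kinds of modes. For large $\Omega$, the cost is at most $64p^2+4$ and $\|f\|\le s/4$. This bounds $H(s/4)$, and Theorem 1 bounds $J_{\rm opt}$ from above.

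Here $\|G\|_{H_\infty}\le1$, so $\|v\|\ge3s/4$. Thus $\mathcal E\,u(u+v)=\|f\|^2-\|v\|^2/4\le0$, and the same controller bounds $J_{\rm av}$.

*Feasible controllers.* Put $\gamma=p/20$. Suppose that feasible controllers with $J\le p\gamma^2$ exist along a sequence $\Omega\to\infty$. We derive a contradiction for large $p$.

Constraint (2) means that $U=-gv$ with $g\in[\frac12,\frac32]$. The energy balance $-\mathcal E\,Uv=N^4$ gives $\beta\|U\|\le2$ and $\beta\|v\|\le2$.

For each weak mode, let $a_j=\zeta_j(|\zeta_j|^2+\gamma^2)^{-1/2}$. Itô's formula for $(|\zeta_j|^2+\gamma^2)^{1/2}$, followed by Jensen's inequality, gives

$$-\beta\,\mathcal E\Big[U\sum_{\rm weak}\operatorname{Re}a_j\Big]\ge\sum_{\rm weak}\mathcal E\frac1{2\sqrt{|\zeta_j|^2+\gamma^2}}\ge\frac p{2\sqrt2\,\gamma}>7. \tag{19}$$

Consider the Riesz product

$$R=\prod_{\rm weak}(1+\operatorname{Re}a_j)=1+\sum_{\rm weak}\operatorname{Re}a_j+R_2,\qquad0\le R\le2^p.$$

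It expands into $N$ monomials $\chi$ with coefficients at most one. Each monomial contains $a_j$, $\bar a_j$ or neither, for each weak mode. Its frequency $\nu$, the corresponding signed sum of the $\omega_j$, satisfies $|\nu|<N/2$. Balanced ternary expansions are unique, so $\nu\ne0$ unless $\chi=1$. For the same reason, $|\nu|$ is a guard frequency for every monomial in $R_2$.

By Itô's formula, $\chi$ has drift $i\Omega\nu\chi+D_\chi$, where

$$\|D_\chi\|\le Cp\,(\beta\|U\|/\gamma+\gamma^{-2})\le C.$$

Take $\chi$ in $R_2$, conjugating if necessary so that $\nu>0$. Let $\zeta$ be the guard mode of frequency $\nu$. The product $\zeta\bar\chi$ has drift $U\bar\chi+\zeta\bar D_\chi$. Stationarity gives $|\mathcal E\,U\bar\chi|\le C\sqrt J$, and hence

$$\beta|\mathcal E\,UR_2|\le Cp^{3/2}/N. \tag{20}$$

Write $v=v'+v''$, where $v''$ is the contribution of the high modes. Then $\|v'\|\le\sqrt{NJ}\le\sqrt N\,p^{3/2}$.

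The state laws are tight as $\Omega\to\infty$, so we may pass to a weak limit. This limit is invariant under the rotations $\zeta_j\mapsto e^{i\omega_jt}\zeta_j$. To see this, apply Itô's formula to a smooth compactly supported function, take expectations, and divide by $\Omega$.

The rotation with $t=2\pi/N$ fixes $v''$ and multiplies each $\chi\ne1$ by $e^{2\pi i\nu/N}\ne1$. Uniform integrability therefore gives $\mathcal E[\chi|v''|]\to0$ for these monomials. Consequently,

$$\limsup_{\Omega\to\infty}\beta|\mathcal E\,UR|\le\tfrac32\beta\limsup_{\Omega\to\infty}\mathcal E[R|v|]\le3+C\,2^pp^{3/2}N^{-3/2}. \tag{21}$$

Finally, $\beta|\mathcal EU|\le2$. Combining this with (20) and (21) bounds the limit superior of the left side of (19) by $5+o(1)$ as $p\to\infty$. This is a contradiction. Thus $J_{\rm opt}\ge p^3/400$ for large $p$ and sufficiently large $\Omega$. ∎

## V. Conclusion

For a well-conditioned passive plant with one device and residual damping, and for references of the form (3), optimal tracking under a PDC has the same cost as an effort-limited active design, up to a polylogarithmic factor. Static feedback and PGC can both miss this optimum by a power of the plant order. With zero mean forcing and fixed $\delta=\frac12$, the worst-case ratio between the optima under instantaneous and averaged constraints lies between the orders $\log n$ and $\log^9n$.

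The exact exponent remains open. So do a comparable characterization for many independent valves, and an extension to the discrete-time, non-Gaussian setting of [1].
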